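# Sharp Error and Optimal Complexity for Stochastic Reweighted Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling can lower the gradient variance of stochastic gradient descent (SGD) at the minimizer from $\sigma^2$ to an optimal value $\sigma_*^2$. The distribution that achieves this is unknown and must be learned during optimization. The stochastic reweighted gradient method (SRG) of El Hanchi, Stephens and Maddison does so for smooth and strongly convex sums of $n$ functions, but its error bound can be too large by a factor of order $n$. In this work, we remove this factor without changing the algorithm, and we obtain the optimal leading constant. We then give an epoch-based extension and prove matching upper and lower bounds on the complexity of importance-sampled SGD with prescribed step sizes. The bounds agree in all parameters, logarithms included, and their ratio tends to one at high accuracy. Finally, we show that the Bernoulli update rule of SRG cannot be dropped, which answers a question raised by its authors.

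## 1. Introduction

When SGD is applied to a finite sum, its accuracy is limited by the variance of the sampled gradients at the minimizer. Sampling the components in proportion to their gradient norms minimizes this variance (Zhao & Zhang, 2015), and can divide it by a factor of order $n$. These norms are not available in advance.

El Hanchi et al. (2022) proposed SRG, which estimates them with a table of $n$ scalars. Their main theorem bounds the error of SRG in terms of the optimal variance, assuming only convexity and smoothness of the components and strong convexity of their average. To our knowledge, it and its earlier version (El Hanchi & Stephens, 2021) are still the strongest guarantees of this kind.

That theorem leaves three issues open:

- Its bound on the asymptotic error contains a factor as large as $n/\overline\kappa$, where $\overline\kappa$ is the condition number. This can cancel the whole gain over SGD. Its authors saw no such loss in experiments, but could not remove it from the analysis.
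- The resulting complexity comes with no lower bound.
- The proof needs most table updates to be skipped, and it was not known whether the algorithm needs this too.

In this work, we address all three. We show that SRG with step size $\alpha$ attains asymptotic error $(1+o(1))\alpha\sigma_*^2/2\mu$ as $\alpha\to0$, uniformly in $n$, and that no sampling rule does better in general. We then show that the optimal number of gradient evaluations for importance-sampled SGD to reach mean squared error $\varepsilon$ is

$$\Theta\left(N+\overline\kappa\log M+n+\frac{n\log\min\{M,N\}}{\log(2+n/\overline\kappa)}\right),\qquad N=\frac{\sigma_*^2}{\mu^2\varepsilon},\quad M=\frac{2[F(x_0)-F(x^*)]}{\mu\varepsilon},$$

with leading constant one on $N$. The earlier bound was $O((N+\overline\kappa+n)\log(1/\varepsilon))$. Lastly, we give a problem on which updating the table at every iteration increases the peak error by a factor of order $\sqrt n$.

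## 2. Preliminaries

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\frac1n\sum_{i=1}^nf_i(x), \tag{1}$$

where each $f_i$ is convex and $L_i$-smooth, and $F$ is $\mu$-strongly convex with minimizer $x^*$. Norms are Euclidean. We write $\overline L:=n^{-1}\sum_iL_i$, $\overline\kappa:=\overline L/\mu$ and $v^i:=L_i/(n\overline L)$.

Importance-sampled SGD draws $i_k$ from a positive distribution $p_k$ on $[n]$, which may depend on the past, and sets

$$x_{k+1}=x_k-\frac{\alpha_k}{np_k^{i_k}}\nabla f_{i_k}(x_k). \tag{2}$$

Define

$$\sigma^2(x,p):=\frac1{n^2}\sum_{i=1}^n\frac{\|\nabla f_i(x)\|^2}{p^i},\qquad D(x):=\langle\nabla F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2 .$$

The estimator in (2) is unbiased. Conditionally on the past, we therefore have

$$\mathbb E\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-2\alpha_kD(x_k)+\alpha_k^2\sigma^2(x_k,p_k). \tag{3}$$

With $s^i:=\|\nabla f_i(x^*)\|$, the uniform and optimal variances at $x^*$ are

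$$\sigma^2:=\frac1n\sum_{i=1}^n(s^i)^2,\qquad \sigma_*^2:=\Big(\frac1n\sum_{i=1}^ns^i\Big)^2 .$$

They satisfy $\sigma_*^2\le\sigma^2\le n\sigma_*^2$.

## 3. Algorithm

In this section, we recall the method of El Hanchi et al. (2022) and its known guarantee. For a table $h\in[0,\infty)^n$, let $q(h):=h/\sum_ih^i$, with the convention $q(0):=v$. For a mixture coefficient $\theta$, let

$$p(h,\theta):=(1-\theta)q(h)+\theta v. \tag{4}$$

> **Algorithm 1: SRG** (El Hanchi et al., 2022)
>
> **Parameters:** step sizes $\alpha_k>0$, mixture coefficients $\theta_k\in(0,1/2]$
>
> **Initialization:** $x_0\in\mathbb R^d$, $h_0\in[0,\infty)^n$
>
> For $k=0,1,2,\dots$:
> 1. Set $p_k=p(h_k,\theta_k)$ and $h_{k+1}=h_k$. Draw $b_k\sim\mathrm{Bernoulli}(\theta_k)$.
> 2. If $b_k=0$, draw $i_k\sim q(h_k)$.
> 3. If $b_k=1$, draw $(i_k,j_k)$ from a maximal coupling of $v$ and the uniform distribution, and set $h_{k+1}^{j_k}=\|\nabla f_{j_k}(x_k)\|$.
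> 4. Perform the update (2).

As written, this is their SRG+. Their basic method is the special case in which every $L_i$ is replaced by $\max_jL_j$. Our results cover both, and we call both SRG.

Their Theorem 4.3, with its extension to SRG+, assumes that $\alpha_k/\theta_k$ is non-increasing and at most $1/(12\overline L)$. For a Lyapunov function $\widetilde T^k\ge\|x_k-x^*\|^2$, it gives

$$\mathbb E\widetilde T^{k+1}\le\Big(1-\min\Big\{\frac{\theta_k}{12n},\alpha_k\mu\Big\}\Big)\mathbb E\widetilde T^k+6(1+2\theta_k)\alpha_k^2\sigma_*^2 . \tag{5}$$

For constant parameters, the resulting bound on the asymptotic error is

$$6(1+2\theta)\max\Big\{1,\frac{12n\alpha\mu}{\theta}\Big\}\frac{\alpha\sigma_*^2}{\mu}. \tag{6}$$

At the largest permitted step size, the maximum equals $\max\{1,n/\overline\kappa\}$. The asymptotic error of SGD is $O(\alpha\sigma^2/\mu)$ (Needell et al., 2014), and $\sigma^2\le n\sigma_*^2$. On well-conditioned problems, (6) thus shows no gain over SGD at this step size.

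## 4. Theory

In this section, we show that the maximum in (6) can be removed and the constant made optimal. We measure the error of a table and the size of a step by

$$\mathcal E(h):=\frac1n\sum_{i=1}^n\frac{(h^i-s^i)^2}{L_i},\qquad \gamma_k:=\frac{2\alpha_k\overline L}{\theta_k}.$$

Proofs are given in Appendix B.

### 4.1. Intermediate lemmas

The first lemma is Lemma C.1 of El Hanchi et al. (2022), adapted to our error measures.

**Lemma 4.1.** *In Algorithm 1, conditionally on the past,*

$$\mathbb E\,\mathcal E(h_{k+1})\le\Big(1-\frac{\theta_k}n\Big)\mathcal E(h_k)+\frac{\theta_k}nD(x_k).$$

The second lemma is the source of the sharp constant. We split each gradient norm into a part covered by the table and a remainder. The first part is charged to the component $q(h)$ of the mixture (4), and the second to $v$. Unlike a split by Young's inequality, this costs no constant factor.

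**Lemma 4.2.** *For all $x\in\mathbb R^d$, $h\in[0,\infty)^n$ and $\theta\in(0,1/2]$,*

$$\sigma^2(x,p(h,\theta))\le(1+3\theta)\sigma_*^2+\frac{2\overline L}{\theta}\big[D(x)+\mathcal E(h)\big].$$

### 4.2. Main result

**Theorem 4.3.** *Run Algorithm 1 with $\alpha_k\le\theta_k/(6\overline L)$, that is, with $\gamma_k\le1/3$.*

*(a) If $\gamma_k$ is non-increasing, then $T^k:=\|x_k-x^*\|^2+(n\gamma_k^2/\overline L)\mathcal E(h_k)$ satisfies*

$$\mathbb ET^{k+1}\le\Big(1-\min\Big\{\frac{\theta_k}{2n},(2-3\gamma_k)\alpha_k\mu\Big\}\Big)\mathbb ET^k+(1+3\theta_k)\alpha_k^2\sigma_*^2 .$$

*(b) If $\alpha_k=\alpha$ and $\theta_k=\theta$ are constant, then for every $k$,*

$$\mathbb E\|x_k-x^*\|^2\le(1-\rho)^kB_0+\frac{1+3\theta}{2-5\gamma}\cdot\frac{\alpha\sigma_*^2}{\mu},$$

*where*

$$\rho:=\min\Big\{\frac{2\theta}{5n},(2-5\gamma)\alpha\mu\Big\},\qquad B_0:=\|x_0-x^*\|^2+\min\Big\{\frac1{4\mu},\frac{\alpha n}\theta\Big\}\mathcal E(h_0).$$

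*(c) In the setting of (b),*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb ED(x_k)\le\frac{1+3\theta}{1-\gamma}\cdot\frac{\alpha\sigma_*^2}2 .$$

Part (a) improves the step size range, the contraction factor and the noise term of (5). Part (b) is the main improvement, and does not follow by unrolling (a). A single Lyapunov recursion lets the noise accumulate over the relaxation time of the table, which is $n/\theta$. We instead follow two quantities that relax at different speeds.

For every step size allowed in (5), the rate in (b) is faster, and the asymptotic error is smaller than (6) by a factor of at least

$$5\max\{1,12n\alpha\mu/\theta\}.$$

This factor can reach $5n$. In particular, the gain of order $\sigma^2/\sigma_*^2$ over the SGD bound holds at every condition number. El Hanchi et al. (2022, Section 7.1) observed this behaviour on a problem with $\overline\kappa=1$.

Balancing $\theta$ against $\gamma$ gives the following.

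**Corollary 4.4.** *If $\alpha\overline L\le1/36$ and $\theta=\sqrt{\alpha\overline L}$, then both $\limsup_k\mu\,\mathbb E\|x_k-x^*\|^2$ and the long-run average in (c) are at most*

$$\Big(1+O\big(\sqrt{\alpha\overline L}\big)\Big)\frac{\alpha\sigma_*^2}{2},$$

*with an absolute implied constant.*

Proposition 6.1 shows that the constant $1/2$ is optimal.

## 5. Extension

In this section, we minimize the total number of gradient evaluations. The obstacle is the rate in Lemma 4.1. In $n$ iterations SRG leaves a constant fraction of its table untouched, however accurate the iterates have become.

### 5.1. Rebuilding the table in epochs

We sample from a fixed table while a second one is filled along the trajectory. A random cyclic shift ensures that each entry is written exactly once, at a uniformly distributed time.

> **Algorithm 2: one epoch**
>
> **Parameters:** step size $\alpha$, mixture coefficient $\theta\in(0,1/2]$, length $m\ge n$
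>
> **Input:** a point $x_0$ and a table $h$
>
> 1. Draw $U$ uniformly from $\{0,\dots,m-1\}$. Let $\tau_i=(U+(i-1)\lfloor m/n\rfloor)\bmod m$.
> 2. For $t=0,\dots,m-1$: if $t=\tau_i$ for some $i$, set $h_+^i=\|\nabla f_i(x_t)\|$. Whether or not this happens, perform the update (2) with distribution $p(h,\theta)$.
>
> **Output:** $x_m$ and $h_+$

An epoch costs $m+n$ gradient evaluations, at most two per iteration, and stores $O(n)$ extra scalars. Since the distribution is fixed within an epoch, the alias method (Vose, 1991) samples from it in $O(1)$ amortized time.

### 5.2. Analysis

For a random pair $(x,h)$, define

$$\Phi(x,h):=\max\big\{\mathbb E\|x-x^*\|^2,\ \mathbb E\,\mathcal E(h)/\mu\big\}.$$

Proofs are given in Appendix C.

**Lemma 5.1.** *If $\gamma:=2\alpha\overline L/\theta\le1$, then Algorithm 2 satisfies*

$$\Phi(x_m,h_+)\le\frac{1}{2-\gamma}\Big(\gamma+\frac1{\alpha\mu m}\Big)\Phi(x_0,h)+\frac{1+3\theta}{2-\gamma}\cdot\frac{\alpha\sigma_*^2}\mu .$$

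When $n\gg\overline\kappa$, an epoch of length $O(n)$ can therefore contract by a factor of order $\sqrt{\overline\kappa/n}$. Once the table is accurate, we stop updating it. From now on, $\bar\sigma\ge\sigma_*$ and $\Delta\ge F(x_0)-F(x^*)$ are known positive bounds.

**Lemma 5.2.** *Suppose that $\mathbb E\|x-x^*\|^2\le R$ and $\mathbb E\,\mathcal E(h)\le u$. Let $\theta\in(0,1/2]$ and $0<\varepsilon'\le R$. Run (2) from $x$ with the fixed distribution $p(h,\theta)$ and the deterministic step sizes (10) of Appendix C. Then the mean squared error is at most $\varepsilon'$ after at most*

$$1+(1+3\theta)\frac{\bar\sigma^2}{\mu^2\varepsilon'}+\frac{2\overline\kappa}\theta\Big(\frac u{\mu\varepsilon'}+\log\frac R{\varepsilon'}\Big)$$

*updates.*

For a target error $\varepsilon$, set

$$N:=\frac{\bar\sigma^2}{\mu^2\varepsilon},\quad M:=\frac{2\Delta}{\mu\varepsilon},\quad P:=\min\{M,N\},\quad Q:=2+\frac n{\overline\kappa},\quad \Lambda:=\overline\kappa\log M+n+\frac{n\log P}{\log Q}.$$

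Enlarging the bounds if necessary, we assume $P\ge2$. We also assume $L_i\ge\overline L/2$ for all $i$. This can be arranged by replacing $L_i$ with $L_i+\overline L$, which at most doubles $\Lambda$.

Given $\eta\in(0,1]$, let $\theta=\eta/11$. The method **Epoch-SRG** has three stages.

1. If $M\le N$, set $h^i=\|\nabla f_i(x_0)\|$ for all $i$. Otherwise set $h=0$ and apply Lemma 5.2 with $R=M\varepsilon$, $u=2n\bar\sigma^2/\overline L$ and $\varepsilon'=N\varepsilon$.
2. Run $\lceil2\log(2PQ)/\log Q\rceil$ epochs with $\alpha=\theta^2/(2\overline L\sqrt Q)$ and $m=\lceil2\overline\kappa Q/\theta^2\rceil$.
3. Apply Lemma 5.2 with $R=(1+4\alpha\mu N)\varepsilon$, $u=\mu R$ and $\varepsilon'=\varepsilon$.

**Theorem 5.3.** *The last iterate $x$ of Epoch-SRG satisfies $\mathbb E\|x-x^*\|^2\le\varepsilon$. For an absolute constant $C$, the total number of gradient evaluations is at most*

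$$(1+\eta)N+C\eta^{-2}\Lambda .$$

Suppose that $\overline\kappa\ge n$, or that $\overline\kappa\le n^{1-c}$ for a fixed $c>0$. The last term of $\Lambda$ is then absorbed by $\overline\kappa\log M$ or by $n+N$, respectively, and the complexity is

$$O\Big(n+\overline\kappa\log\frac{2\Delta}{\mu\varepsilon}+\frac{\bar\sigma^2}{\mu^2\varepsilon}\Big).$$

In the bound of El Hanchi et al. (2022), a logarithm multiplies all three terms.

In the remaining range of $\overline\kappa$, the last term of $\Lambda$ can dominate. For $\overline\kappa=n/\log n$ and $M=N=n$, it has order $n\log n/\log\log n$, while the other terms are $O(n)$. We show next that this term is necessary.

## 6. Lower bounds

In this section, we show that the preceding results are tight, and we examine the role of $b_k$. Proofs are given in Appendix D.

### 6.1. Asymptotic error

The first bound holds on every problem. It allows sampling rules that know all the functions and plan ahead.

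**Proposition 6.1.** *For any problem (1), any constant step size $\alpha$, and any rule for choosing the positive distributions $p_k$, the iterates (2) satisfy*

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb ED(x_k)\ge\frac{\alpha\sigma_*^2}{\big(\sqrt2+\sqrt{\alpha\overline L}\big)^2}.$$

By Corollary 4.4, no rule improves on the long-run average of $D$ under SRG by more than a factor $1+O(\sqrt{\alpha\overline L})$. When $\nabla^2F=\mu I$, we have $D(x)=\mu\|x-x^*\|^2$. The bound on the squared distance is therefore sharp as well.

### 6.2. Complexity

Fix $n,L,\mu,\Delta,\bar\sigma,\varepsilon$. Call a problem and starting point, in any dimension, *admissible* if all $f_i$ are $L$-smooth, $\sigma_*\le\bar\sigma$, and $F(x_0)-F(x^*)\le\Delta$. Here $\overline\kappa=L/\mu$. An *importance sampling method* is any method of the following form.

- It performs updates (2) with a deterministic finite sequence of step sizes in $(0,2/L]$, and returns the last iterate.
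- Between updates, it may evaluate further component gradients at points of $x_0+\mathrm{span}\{\text{gradients evaluated so far}\}$.
- It chooses these evaluations and the distributions $p_k$ arbitrarily, using past observations and internal randomness.

This class contains SGD, SRG and Epoch-SRG, and places no limit on memory.

**Theorem 6.2.** *Let $n\ge2$, $\overline\kappa\ge8$ and $P\ge300$. Suppose that an importance sampling method uses at most $K$ gradient evaluations and has mean squared error at most $\varepsilon$ on every admissible problem. Then, for an absolute constant $c>0$,*

$$K\ge\max\big\{(1-P^{-1/2})^2N,\ c\Lambda\big\}.$$

With Theorem 5.3, this shows that the optimal complexity of the class is $\Theta(N+\Lambda)$. As $\varepsilon\to0$ with the other parameters fixed, it is $(1+o(1))N$.

### 6.3. The Bernoulli rule is needed

Call *ungated SRG* the variant of Algorithm 1 that sets $h_{k+1}^{i_k}=\|\nabla f_{i_k}(x_k)\|$ at every iteration. El Hanchi et al. (2022, Section 3) left open whether restricting updates to $b_k=1$ is only a requirement of their proof.

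**Proposition 6.3.** *Let $\theta=1/2$, $0<\alpha\le10^{-3}$, and $n=m^2+m$ for an integer $m\ge500/\alpha$. There are a problem with $L_i=2$ and a starting point such that, from the exact table $h_0=s$,*

$$\sup_k\mathbb E\|x_k-x^*\|^2\le5\ \text{ for SRG},\qquad \max_{k\le n}\mathbb E\|x_k-x^*\|^2\ge\frac{\alpha^2m}{300}\ \text{ for ungated SRG}.$$

Fixing $\alpha$ and letting $m\to\infty$ shows that neither (5) nor Theorem 4.3(b) holds for ungated SRG, whatever the absolute constants. Without the Bernoulli rule, a large entry can be erased quickly but is restored only slowly. The proposition concerns finite times, and makes no claim about the asymptotic error of ungated SRG.

## 7. Related work

Earlier analyses of importance sampling for SGD fall into three groups. The first treats fixed distributions (Needell et al., 2014; Zhao & Zhang, 2015; Gower et al., 2019). The second learns the distribution, and proves either asymptotic results (Papa et al., 2015; Aolaritei et al., 2025) or regret bounds for bounded gradients (Borsos et al., 2018; El Hanchi & Stephens, 2020; Zhao et al., 2025). The third, closest to ours, consists of El Hanchi et al. (2022) and its earlier version (El Hanchi & Stephens, 2021). That version has the constant 2 in place of 6 for smaller steps, and gives an $O(\sigma_*^2/k)$ rate for decreasing steps. In both results, $\min\{\mu,L/n\}$ plays the role of $\mu$.

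Several of our tools have precedents. The Lyapunov function in Theorem 4.3(a) follows El Hanchi et al. (2022) and Hofmann et al. (2015). Lemma 5.1 resembles the analysis of SVRG (Johnson & Zhang, 2013), and the tuning that gains a factor $\log(n/\overline\kappa)$ was found for SVRG by Hannah et al. (2018). Choosing step sizes by minimizing an error recursion appears in Yousefian et al. (2012).

The chain in our lower bound is that of Nesterov (2004), divided among the components in the spirit of Woodworth & Srebro (2016) and Han et al. (2021). Arjevani & Shamir (2016) and Hannah et al. (2018) give related bounds for oblivious methods. Those bounds do not cover adaptive sampling and do not constrain $\sigma_*$.

Control variates (Johnson & Zhang, 2013; Defazio et al., 2014) and random reshuffling (Mishchenko et al., 2020) converge faster at high accuracy. They do not use the unbiased update (2), and our optimality claims do not extend to them.

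## 8. Conclusion

We showed that SRG attains the optimal asymptotic error of importance-sampled SGD, with no loss in $n$, and that its finite-time guarantee depends on its Bernoulli rule. We also determined the complexity of importance sampling with prescribed step sizes, and gave a method that attains it. That method uses bounds on $\sigma_*$ and on the initial gap. Whether the same complexity can be reached without them remains open.

# Supplementary material

## A. Preliminaries

Let $\delta_i(x):=\|\nabla f_i(x)-\nabla f_i(x^*)\|$, so that $\big|\|\nabla f_i(x)\|-s^i\big|\le\delta_i(x)$. Throughout, we write

$$r_k:=\mathbb E\|x_k-x^*\|^2,\qquad D_k:=\mathbb ED(x_k),\qquad u_k:=\mathbb E\,\mathcal E(h_k).$$

We use $D_k\ge\mu r_k$ and $\mu\le\overline L$ without further mention.

**Lemma A.1.** *For all $x\in\mathbb R^d$ and $a\in\mathbb R^n$,*

$$\frac1n\sum_i\frac{\delta_i(x)^2}{L_i}\le\min\big\{D(x),\,2[F(x)-F(x^*)]\big\},\qquad\Big(\frac1n\sum_i|a_i|\Big)^2\le\frac{\overline L}n\sum_i\frac{a_i^2}{L_i}.$$

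*Proof.* By Theorem 2.1.5 of Nesterov (2004), convexity and $L_i$-smoothness imply that $\delta_i(x)^2/L_i$ is at most each of

$$\langle\nabla f_i(x)-\nabla f_i(x^*),x-x^*\rangle\quad\text{and}\quad2\big[f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big].$$

Average over $i$ and use $\nabla F(x^*)=0$. The second claim is the Cauchy–Schwarz inequality. ∎

## B. Analysis of SRG

**Proof of Lemma 4.1.** Given the past, entry $i$ is overwritten with probability $\theta_k/n$. Its squared error is then at most $\delta_i(x_k)^2$. Sum with weights $1/(nL_i)$ and apply Lemma A.1. ∎

**Proof of Lemma 4.2.** Write $\mathcal E(h)=\mathcal E_++\mathcal E_-$, where $\mathcal E_+$ collects the indices with $h^i>s^i$. Set

$$a_i:=\min\{h^i,s^i\},\qquad c_i:=(s^i-h^i)_++\delta_i(x).$$

Then $\|\nabla f_i(x)\|\le a_i+c_i$. With $q=q(h)$, the Cauchy–Schwarz inequality gives

$$\frac{(a_i+c_i)^2}{(1-\theta)q^i+\theta v^i}\le\frac{a_i^2}{(1-\theta)q^i}+\frac{c_i^2}{\theta v^i}.$$

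If $q^i=0$, then $a_i=0$ and we read the first fraction on the right as zero.

Let $\bar h:=n^{-1}\sum_ih^i$. By Lemma A.1, $\bar h\le\sigma_*+\sqrt{\overline L\mathcal E_+}$. Using $a_i^2\le h^is^i$, then $1/(1-\theta)\le1+2\theta\le2$, and then Young's inequality,

$$\frac1{n^2}\sum_i\frac{a_i^2}{(1-\theta)q^i}\le\frac{\bar h\sigma_*}{1-\theta}\le(1+2\theta)\sigma_*^2+2\sigma_*\sqrt{\overline L\mathcal E_+}\le(1+3\theta)\sigma_*^2+\frac{\overline L}\theta\mathcal E_+ .$$

This also holds when $h=0$, since all $a_i$ then vanish. For the other part, Lemma A.1 gives

$$\frac1{n^2}\sum_i\frac{c_i^2}{\theta v^i}=\frac{\overline L}{\theta n}\sum_i\frac{c_i^2}{L_i}\le\frac{2\overline L}\theta\big[\mathcal E_-+D(x)\big].$$

Adding the two bounds proves the lemma. ∎

Combining Lemma 4.2 with (3), any update that uses $p(h_k,\theta_k)$ satisfies

$$r_{k+1}\le r_k-\alpha_k(2-\gamma_k)D_k+\alpha_k\gamma_ku_k+(1+3\theta_k)\alpha_k^2\sigma_*^2 . \tag{7}$$

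For Algorithm 1, with $\beta_k:=\theta_k/n$, Lemma 4.1 gives

$$u_{k+1}\le(1-\beta_k)u_k+\beta_kD_k . \tag{8}$$

**Proof of Theorem 4.3.**

*Part (a).* Let $w_k:=n\gamma_k^2/\overline L$. This sequence is non-increasing, and $w_k\beta_k=2\alpha_k\gamma_k$. Adding $w_k$ times (8) to (7) yields

$$\mathbb ET^{k+1}\le r_k-\alpha_k(2-3\gamma_k)D_k+(1-\beta_k/2)w_ku_k+(1+3\theta_k)\alpha_k^2\sigma_*^2 .$$

The claim follows from $D_k\ge\mu r_k$.

*Part (b).* Define

$$a:=\alpha(2-\gamma),\qquad g:=\frac\gamma{2-\gamma}\le\frac15,\qquad S:=\frac{(1+3\theta)\alpha\sigma_*^2}{(2-\gamma)\mu},\qquad S_\infty:=\frac S{1-4g}.$$

Since $(2-\gamma)(1-4g)=2-5\gamma$, the claimed asymptotic error equals $S_\infty$. Note that $a\mu\le1$.

Suppose first that $\beta\ge2a\mu$. The minimum in (a) is then $(2-3\gamma)\alpha\mu\ge\rho$, and unrolling (a) gives $r_k\le(1-\rho)^kT^0+S_\infty$. The weight $w=2\alpha\gamma/\beta$ is at most $g/\mu$ and at most $\alpha n/\theta$. Hence $T^0\le B_0$, as required.

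Suppose now that $\beta<2a\mu$. Inequality (7) reads

$$r_{k+1}\le r_k-aD_k+agu_k+a\mu S. \tag{9}$$

Let $y_k:=(u_k+\beta r_k/a)/(4\mu)$, so that $4\mu y_k-2\mu r_k\le u_k\le4\mu y_k$. Inserting the upper bound on $u_k$ into (9) gives

$$r_{k+1}\le(1-a\mu)r_k+4ga\mu\,y_k+a\mu S.$$

Next, add $\beta/a$ times (9) to (8). The terms in $D_k$ cancel, and the lower bound on $u_k$ gives

$$y_{k+1}\le y_k-\frac{\beta(1-g)}{4\mu}u_k+\frac{\beta S}4\le\big(1-\beta(1-g)\big)y_k+\frac{\beta(1-g)}2r_k+\frac{\beta S}4 .$$

Let $z_k:=\max\{r_k,y_k\}$. The coefficients of $r_k$ and $y_k$ in these two bounds are non-negative, and $S/4\le(1-g)S_\infty/2$. Therefore

$$r_{k+1}-S_\infty\le\big(1-(2-5\gamma)\alpha\mu\big)(z_k-S_\infty),\qquad y_{k+1}-S_\infty\le\Big(1-\frac{\beta(1-g)}2\Big)(z_k-S_\infty).$$

Since $(1-g)/2\ge2/5$, we obtain $(z_{k+1}-S_\infty)_+\le(1-\rho)(z_k-S_\infty)_+$. Finally, $z_0\le r_0+u_0/(4\mu)$. This equals $B_0$, because in the present case $1/(4\mu)<a/(2\beta)\le\alpha n/\theta$.

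*Part (c).* Summing (8) gives $\sum_{k<K}u_k\le u_0/\beta+\sum_{k<K}D_k$. Summing (7) and substituting,

$$2\alpha(1-\gamma)\sum_{k<K}D_k\le r_0+\frac{\alpha\gamma u_0}\beta+K(1+3\theta)\alpha^2\sigma_*^2 .$$

Divide by $K$ and let $K\to\infty$. ∎

Corollary 4.4 follows because its parameters give $\gamma=2\theta\le1/3$.

## C. Analysis of Epoch-SRG

**Proof of Lemma 5.1.** Let

$$a:=\alpha(2-\gamma),\qquad b:=\alpha\gamma\,\mathbb E\,\mathcal E(h)+(1+3\theta)\alpha^2\sigma_*^2 .$$

Then $0<a\mu\le1$, and (7) gives $r_{t+1}\le r_t-aD_t+b$ throughout the epoch. Unrolling this inequality, and separately summing it, we get

$$r_m\le(1-a\mu)^mr_0+\frac b{a\mu}\le\frac{r_0}{a\mu m}+\frac b{a\mu},\qquad\frac1{\mu m}\sum_{t<m}D_t\le\frac{r_0}{a\mu m}+\frac b{a\mu}.$$

The iterates of the epoch are independent of $U$, because $h_+$ is not used during it. Each $\tau_i$ is uniform on $\{0,\dots,m-1\}$. By Lemma A.1,

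$$\mathbb E\,\mathcal E(h_+)\le\frac1n\sum_i\frac1m\sum_{t<m}\frac{\mathbb E\,\delta_i(x_t)^2}{L_i}\le\frac1m\sum_{t<m}D_t .$$

Thus $\Phi(x_m,h_+)\le r_0/(a\mu m)+b/(a\mu)$. Bounding $r_0$ and $\mathbb E\,\mathcal E(h)/\mu$ by $\Phi(x_0,h)$ finishes the proof. ∎

**Proof of Lemma 5.2.** Let $\ell:=2\overline L/\theta$, $V:=(1+3\theta)\bar\sigma^2+\ell u$ and $R_0:=R$. Define

$$\alpha_t:=\frac{\mu R_t}{V+\mu\ell R_t},\qquad R_{t+1}:=(1-\alpha_t\mu)R_t . \tag{10}$$

Then $\alpha_t\le1/\ell$ and $R_t>0$. By (7),

$$r_{t+1}\le\big(1-\alpha_t\mu(2-\alpha_t\ell)\big)r_t+\alpha_t^2V .$$

The coefficient of $r_t$ is at least $1-\mu/\ell>0$. At $r_t=R_t$, the right-hand side equals $R_{t+1}$. By induction, $r_t\le R_t$ for all $t$.

The function $\psi(z):=V/(\mu^2z)-(\ell/\mu)\log z$ is convex and decreasing, with $\psi'(R_t)=-1/(\alpha_t\mu R_t)$. Hence

$$\psi(R_{t+1})\ge\psi(R_t)+\psi'(R_t)(R_{t+1}-R_t)=\psi(R_t)+1 .$$

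It follows that $R_t\le\varepsilon'$ once $t\ge\psi(\varepsilon')-\psi(R)$. This threshold is at most $V/(\mu^2\varepsilon')+(\ell/\mu)\log(R/\varepsilon')$. Rounding up gives the claim. ∎

**Proof of Theorem 5.3.** By strong convexity, $\|x_0-x^*\|^2\le2\Delta/\mu=M\varepsilon$.

*Stage 1.* If $M\le N$, the cost is $n$, and Lemma A.1 gives $\mathcal E(h)\le2\Delta$. Hence $\Phi\le M\varepsilon=P\varepsilon$.

If $M>N$, the assumption $L_i\ge\overline L/2$ gives

$$\mathcal E(0)\le\frac{2\sigma^2}{\overline L}\le\frac{2n\bar\sigma^2}{\overline L}=\frac{2n}{\overline\kappa}\,\mu N\varepsilon .$$

Lemma 5.2 then reaches error $N\varepsilon=P\varepsilon$ within $4+4n/\theta+(2\overline\kappa/\theta)\log M$ evaluations. In both cases the stage costs $O(\Lambda/\theta)$ and ends with $\Phi\le2PQ\varepsilon$.

*Stage 2.* Here $\gamma=\theta/\sqrt Q$, $m\ge n$ and $\alpha\mu m\ge\sqrt Q$. Since $\theta\le1/11$, Lemma 5.1 shows that an epoch maps $\Phi$ to at most $Q^{-1/2}\Phi+\alpha\mu N\varepsilon$. After $J=\lceil2\log(2PQ)/\log Q\rceil$ epochs,

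$$\Phi\le Q^{-J/2}\cdot2PQ\varepsilon+\frac{\alpha\mu N\varepsilon}{1-2^{-1/2}}\le(1+4\alpha\mu N)\varepsilon .$$

We have $J\le5+2\log P/\log Q$, which is also $O(\log M)$. Each epoch costs $O((n+\overline\kappa)/\theta^2)$, so the stage costs $O(\Lambda/\theta^2)$.

*Stage 3.* The last display verifies the hypotheses of Lemma 5.2, so the final error is at most $\varepsilon$. Since $R/\varepsilon+\log(R/\varepsilon)\le1+8\alpha\mu N$, the cost is at most

$$1+(1+3\theta)N+\frac{2\overline\kappa}\theta(1+8\alpha\mu N)=1+\frac{2\overline\kappa}\theta+(1+3\theta+8\gamma)N .$$

Finally, $3\theta+8\gamma\le11\theta=\eta$. Adding the three costs proves the theorem. ∎

## D. Lower bounds

**Proof of Proposition 6.1.** Let $\varphi(t):=(\sigma_*-\sqrt{\overline Lt})_+^2$. This function is convex and non-increasing on $[0,\infty)$. By the Cauchy–Schwarz inequality and Lemma A.1, every $p$ satisfies

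$$\sigma^2(x,p)\ge\Big(\frac1n\sum_i\|\nabla f_i(x)\|\Big)^2\ge\varphi(D(x)).$$

Let $A_K:=K^{-1}\sum_{k<K}D_k$ and $A:=\limsup_KA_K$. Suppose that $A$ is below the claimed bound. Then all $D_k$ and $r_k$ are finite, and $\alpha\varphi(A)>2A$. Summing (3) and applying Jensen's inequality,

$$\frac{r_K-r_0}K\ge\alpha^2\varphi(A_K)-2\alpha A_K .$$

The right-hand side has a positive lower limit. Hence $r_K\to\infty$, and so $D_K\to\infty$. This contradicts $A<\infty$. ∎

**Proof of Theorem 6.2.** We prove three bounds. The first two use the one-dimensional problem

$$f_i(x)=\frac\mu2x^2+c_ix,\qquad c_1=-c_2=\frac{n\bar\sigma}2,\qquad c_i=0\ \text{ for } i>2 .$$

Here $x^*=0$ and $\sigma_*=\bar\sigma$, and any $x_0$ with $x_0^2\le M\varepsilon$ is admissible. The step sizes satisfy $\alpha_k\mu\le2/\overline\kappa\le1/4$.

*Step 1: the term $\overline\kappa\log M$.* Take $x_0^2=M\varepsilon$. Unbiasedness gives $\mathbb Ex_{k+1}=(1-\alpha_k\mu)\mathbb Ex_k$. By Jensen's inequality, the final mean squared error is at least $(1-2/\overline\kappa)^{2K}M\varepsilon$. Therefore $K\ge(\overline\kappa/8)\log M$.

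*Step 2: the term $N$.* For all $x$ we have $|f_1'(x)|+|f_2'(x)|\ge n\bar\sigma$. Hence $\sigma^2(x,p)\ge\bar\sigma^2$ for all $p$. With $z_k:=r_k/(N\varepsilon)$, identity (3) gives

$$z_{k+1}\ge(1-2\alpha_k\mu)z_k+(\alpha_k\mu)^2\ge\chi(z_k),\qquad\chi(z):=\max\{z-z^2,z/2\}.$$

The function $\chi$ is increasing and satisfies $\chi(z)\le z$. For $0<z\le P^{-1/2}$,

$$\frac1{\chi(z)}=\frac1z+\frac1{1-z}\le\frac1z+\frac1{1-P^{-1/2}} .$$

Take $x_0^2=\sqrt P\,\varepsilon$, so that $z_0=\sqrt P/N\le P^{-1/2}$. The final value of $z_k$ is at least the $K$-fold iterate of $\chi$ at $z_0$, and by assumption it is at most $1/N$. Thus

$$N\le\frac N{\sqrt P}+\frac K{1-P^{-1/2}},$$

which rearranges to $K\ge(1-P^{-1/2})^2N$.

*Step 3: the terms in $n$.* Set

$$J:=\Big\lceil\frac{\log(P/147)}{8\log Q}\Big\rceil\ge1,\qquad t:=\min\Big\{1,\frac{\overline\kappa}{8n}\Big\},\qquad a:=\frac{\sqrt{P\varepsilon}}7 .$$

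Define positive numbers $\xi_J,\dots,\xi_0$ by the backward recursion

$$t(\xi_{j-1}-\xi_j)=\sum_{l=j}^J\xi_l\qquad(1\le j\le J), \tag{11}$$

scaled so that $\xi_1=a$. Since $t\le1$, we have $\xi_{j-1}\ge2\xi_j$, and hence $\sum_{l\ge j}\xi_l\le2\xi_j$. It follows that $\xi_{j-1}\le(1+2/t)\xi_j\le Q^4\xi_j$, so $\xi_J\ge aQ^{-4(J-1)}$.

Draw $\pi_1,\dots,\pi_J$ independently and uniformly from $[n]$. For $x=(x^1,\dots,x^J)\in\mathbb R^J$, with the convention $x^0:=\xi_0$, let

$$f_i(x):=\frac\mu2\|x\|^2+\frac{n\mu t}2\sum_{j:\,\pi_j=i}(x^j-x^{j-1})^2 .$$

The method starts at the origin.

We first check admissibility. Each $f_i$ is $\mu$-strongly convex, with smoothness constant at most $\mu+4n\mu t\le L$. The average $F$ does not depend on $\pi$. Summing its optimality conditions over the coordinates $j,\dots,J$ gives (11), so $x^*=(\xi_1,\dots,\xi_J)$. By the triangle inequality and (11),

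$$\sigma_*\le\mu\|x^*\|+\sqrt2\,\mu t\sum_j(\xi_{j-1}-\xi_j)\le\Big(\frac2{\sqrt3}+4\sqrt2\Big)\mu a\le7\mu a\le\bar\sigma .$$

Since $F$ is quadratic and $t\xi_0\le3a$,

$$F(0)-F(x^*)=-\tfrac12\langle\nabla F(0),x^*\rangle=\tfrac12\mu t\xi_0a\le\tfrac32\mu a^2\le\Delta .$$

Next we bound the progress of the method. Define a *level* that starts at 0 and moves from $l<J$ to $l+1$ when an evaluation uses the index $\pi_{l+1}$. At a point supported on the first $l$ coordinates, the terms with $j\ge l+2$ have zero gradient. The term with $j=l+1$ appears only in $f_{\pi_{l+1}}$. By induction, at level $l$ all observed gradients, evaluation points and iterates are supported on the first $l$ coordinates.

Fix the internal randomness of the method and $\pi_1,\dots,\pi_l$. This determines the sequence of indices that the method tries at level $l$ for as long as it misses $\pi_{l+1}$. The index $\pi_{l+1}$ is uniform and independent of this sequence. So the event $E_l$, that level $l$ is reached and then left within $n/2$ evaluations, has probability at most $1/2$.

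Suppose that $K\le nJ/8$. To reach level $J$, at least $3J/4$ of the events $E_0,\dots,E_{J-1}$ must occur. By Markov's inequality, this has probability at most $2/3$. If level $J$ is not reached, the last coordinate of the output is zero. The mean squared error, averaged over $\pi$, is therefore at least

$$\frac{\xi_J^2}3\ge\frac{P\varepsilon}{147}\,Q^{-8(J-1)}>\varepsilon .$$

The method then fails for some fixed $\pi$, which is a contradiction. Thus $K>nJ/8$.

For $P\ge300$ we have $\log(P/147)\ge(\log P)/9$, so $J\ge\max\{1,\log P/(72\log Q)\}$. Together with Step 1, this gives $K\ge c\Lambda$. ∎

**Proof of Proposition 6.3.** Write $x=(z,y)\in\mathbb R\times\mathbb R^m$, with coordinate vectors $e_0,e_1,\dots,e_m$. Let $\omega_i(x):=(1-z-y^i)_+$ and

$$f_i(x):=\tfrac12\omega_i(x)^2\quad(i\le m),\qquad f_i(x):=\frac1{m^2}\Big(mz+\sum_{j=1}^my^j+\tfrac12\|x\|^2\Big)\quad(i>m).$$

These functions are convex and 2-smooth, $F$ is $(1/n)$-strongly convex, and

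$$n\nabla F(x)=x+\sum_{i\le m}(1-\omega_i(x))(e_0+e_i). \tag{12}$$

Hence $x^*=0$. We have $s^i=\sqrt2$ for $i\le m$ and $0<s^i\le\sqrt2/m$ for $i>m$. This gives $\sigma_*^2\le8/n$ and $\sigma^2\le3m/n$.

Take $x_0=2e_0$. For SRG, Theorem 4.3(b) gives $r_k\le5$ for all $k$. The rest of the proof concerns ungated SRG.

*Step 1: many entries are erased.* We claim that $\|x_k-x_0\|\le4\alpha k/m$ for $k\le m$. At a point satisfying this bound, the first $m$ gradients vanish and the others have norm at most $(\sqrt2m+3)/m^2\le2/m$. Since $\alpha/(np_k^i)\le2\alpha$, the claim follows by induction.

During these iterations the table sums to at most $4m$. An index $i\le m$ that has not yet been drawn thus has probability at least $1/(6m)$ at each of them. Drawing it sets its entry to zero. Hence $\mathbb P(h_m^i=0)\ge1-e^{-1/6}\ge1/7$.

For $k<n$, some entry is still untouched, so the table is non-zero. A zero entry is therefore drawn with probability exactly $1/(2n)$. For $m\le k<n$, the set $Z_k:=\{i\le m:h_k^i=0\}$ satisfies

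$$\mathbb E|Z_k|\ge\frac m7\Big(1-\frac1{2n}\Big)^n\ge\frac m{14}.$$

*Step 2: most of the first $m$ gradients become large again.* Let $G(x):=\sum_{i\le m}(1-\omega_i(x))^2$. Since $1-\omega_i=\min\{1,z+y^i\}$, equation (12) gives $G(x)\le nD(x)$.

From $p_k^i\ge1/(2n)$ and Lemma A.1, we have $\sigma^2(x_k,p_k)\le4\sigma^2+8D(x_k)$. Identity (3) then gives $r_{k+1}\le r_k-\alpha D_k+12\alpha^2m/n$. Summing,

$$\frac1n\sum_{k<n}\mathbb EG(x_k)\le\sum_{k<n}D_k\le\frac4\alpha+12\alpha m\le\frac m{50}. \tag{13}$$

*Step 3: the erased entries inject noise.* Let $W_k$ be the conditional second moment of the $y$-part of the gradient estimator. For $m\le k<n$, the inequality $2\omega^2\ge1-2(1-\omega)^2$ gives

$$W_k\ge\frac2n\sum_{i\in Z_k}\omega_i(x_k)^2\ge\frac{|Z_k|-2G(x_k)}n .$$

By Step 1 and (13),

$$\sum_{k<n}\mathbb EW_k\ge\frac{n-m}n\cdot\frac m{14}-\frac m{25}\ge\frac m{40}.$$

By (12) and Young's inequality,

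$$2\alpha\langle y,\nabla_yF(x)\rangle\le\frac{3\|y\|^2+\alpha^2G(x)/2}n .$$

Let $A:=\max_{k\le n}r_k$. Expanding $\mathbb E\|y_{k+1}\|^2$ as in (3), summing from $y_0=0$, and using (13) once more,

$$A\ge\mathbb E\|y_n\|^2\ge\frac{\alpha^2m}{40}-3A-\frac{\alpha^2m}{100}.$$

Therefore $A\ge\alpha^2m/300$. ∎
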